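# *Research Note*

Claude

*Autonomous unpublished manuscript*

# On the Number of Parameters that Feedback Can Add to a Discrete Causal Network

## Abstract

Neal (2000) showed that a network of discrete variables with feedback can violate $d$-separation even though its equations have a unique solution. A standard remedy is to require a unique solution after every intervention as well. I show that, for variables with finitely many values, this leaves a cyclic graph with exactly as many free parameters as the richest of its acyclic subgraphs. When only one subgraph is richest, almost every distribution that the cyclic graph can generate comes from that subgraph. It also follows that $d$-separation fully describes the distributions of a graph only if the graph is equivalent to one of its acyclic subgraphs. Uniqueness alone does allow more parameters, but there are then graphs on which almost every distribution violates $d$-separation.

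&nbsp;

An acyclic causal network of discrete variables is specified by one table for each variable, giving its probabilities for every configuration of its parents. The tables can be filled in freely. Their free entries count the dimension of the model, which is used in likelihood ratio tests and model selection. The distributions obtained are exactly those with the conditional independences given by $d$-separation (Lauritzen, 1996). Recall that $C$ $d$-separates $A$ from $B$ if it separates them in the moral graph of $A \cup B \cup C$ and their ancestors. The moral graph joins two nodes when there is an arrow between them or they have a common child.

Pearl and Dechter (1996) extended these networks to graphs with directed cycles. Each variable obeys an equation $X_i = f_i(X_{\mathrm{pa}(i)}, U_i)$, where $\mathrm{pa}(i)$ is the set of its parents. The disturbances $U_i$ are independent, and the equations must have exactly one solution for all values of the disturbances. Neal (2000) showed that $d$-separation can fail in such a model. He discussed a stronger condition, suggested by Pearl, that some scheme of repeated updating should reach the solution from every initial state. Forré and Mooij (2017) proved that, for discrete variables, uniqueness for every ancestral set of equations is enough.

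To give interventions a meaning, one usually asks for more. A model is *simple* if the equations of any set of nodes have exactly one solution, for all values of the remaining variables and of the disturbances.[1] This class was axiomatized by Halpern (2000) and studied under this name by Bongers, Forré, Peters, and Mooij (2021).

Neal doubted that cyclic networks remain attractive once such conditions are imposed. To judge this, one needs to know how much the conditions leave. For linear Gaussian equations nothing is lost in dimension: if no two nodes are joined by more than one arrow, every arrow contributes a parameter, with or without cycles (Améndola, Dettling, Drton, Onori, and Wu, 2020, Theorem 4). For discrete variables, Ferradini, Gitton, and Vilasini (2025) found a separation criterion for models that need not have unique solutions. As far as I know, however, the dimension of the simple discrete models has not been determined.

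Let $G$ be a directed graph on nodes $1, \ldots, n$, with no arrow from a node to itself. Let $X_i$ range over a fixed set of $q_i \geq 2$ values. An equation need not use all of the parents available to it. Write $\mathcal U(G)$ for the set of distributions of $(X_1, \ldots, X_n)$ generated by models with a unique solution, and $\mathcal S(G)$ for the set generated by simple models. These sets are semialgebraic, so their dimensions are well defined.[2] I use "almost every" to mean "outside a subset of smaller dimension".

For an ordering $\pi$ of the nodes, let $G_\pi$ be the acyclic subgraph that keeps the arrows from earlier to later nodes. The table of node $i$ in $G_\pi$ has

$$\delta_i(\pi) \;=\; (q_i - 1) \prod_{j \in \mathrm{pa}(i),\ j \text{ before } i} q_j$$

free entries. Put $\delta(G) = \max_\pi \sum_i \delta_i(\pi)$, and call $G_\pi$ *optimal* if $\pi$ attains the maximum.

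**Theorem 1.** *For every graph $G$ and all $q_1, \ldots, q_n$,*

$$\dim \mathcal S(G) = \delta(G).$$

*The dimension is the same if each simple model is represented by its distributions under all interventions. Almost every distribution in $\mathcal S(G)$ is generated by equations that use only arrows belonging to optimal subgraphs. In particular, if there is only one optimal subgraph, almost every distribution in $\mathcal S(G)$ is generated by that acyclic network.*

For example, let $G$ be a single directed cycle, on which every model with a unique solution is simple. Cutting the arrow from $j$ to $i$ loses $(q_i - 1)(q_j - 1)$ table entries. The theorem says that every family of uniquely solvable models loses at least the smallest of these numbers, even if it cuts no arrow. If the smallest number occurs only once, almost every distribution of the cycle is generated with the corresponding arrow cut.

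The theorem does not hold merely because simple models are acyclic in disguise. Take three binary variables, and let each disturbance choose among the two constants, the function $(1 - X_{i+1})X_{i+2}$, and its negation, with indices taken modulo 3. This model is simple (Baumeler and Wolf, 2016), although no variable can always be computed first.

To prove Theorem 1, I first turn it into linear algebra. Each value of $U_i$ selects a *response function* $\phi_i = f_i(\cdot, U_i)$ from a finite set $F_i$. Whether the model is uniquely solvable, or simple, depends only on the system $F = (F_1, \ldots, F_n)$. Let $Q(F)$ be the family of distributions obtained by giving each $\phi_i$ an arbitrary distribution $p_i$ on $F_i$. Both $\mathcal U(G)$ and $\mathcal S(G)$ are finite unions of such families.

For $\phi \in F_i$, let $e_\phi(x)$ be 1 if $\phi(x_{\mathrm{pa}(i)}) = x_i$, and 0 otherwise. The solution equals $x$ exactly when $e_{\phi_i}(x) = 1$ for every $i$. Hence

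$$P(x) = \prod_i k_i(x), \qquad \text{where } k_i = \sum_{\phi \in F_i} p_i(\phi)\, e_\phi . \tag{1}$$

In a simple model, the distribution after an intervention is the same product taken over the nodes that were left alone. Let $T_i$ be the linear span of the differences $e_\phi - e_{\phi'}$ for $\phi, \phi' \in F_i$. The table $k_i$ stays within a translate of $T_i$. So $Q(F)$ has dimension at most $\sum_i \dim T_i$, even when all interventions are recorded.

The system is simple when $\sum_{x_S} \prod_{i \in S} e_{\phi_i}(x) = 1$ for every set $S$, all choices of $\phi_i \in F_i$, and all values of the variables outside $S$. Taking differences in each factor gives

$$\sum_{x_S} \prod_{i \in S} t_i(x) = 0 \tag{2}$$

for every nonempty $S$, all $t_i \in T_i$, and all values of the variables outside $S$. The upper bound on the dimension comes from the following consequence of (2).

**Lemma.** *Let $T_1, \ldots, T_n$ be linear spaces of real functions of $x$ that satisfy (2), with the members of $T_i$ depending only on $x_i$ and $x_{\mathrm{pa}(i)}$. Then there is a random ordering $\pi$ of the nodes such that $\dim T_i \leq E[\delta_i(\pi)]$ for every $i$.*

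The idea is to measure all the spaces from the same randomly chosen configuration. A *frame* consists of a configuration $a = (a_1, \ldots, a_n)$ and, for each node $j$, an ordered list of the $q_j - 1$ values other than $a_j$. A *level* is a pair $(j, r)$ with $1 \leq r \leq q_j - 1$. The *first change* of a configuration $x \neq a$ is the level $(j, r)$ in which $j$ is the smallest index with $x_j \neq a_j$, and $r$ is the position of $x_j$ in the list for $j$.

Fix a frame and a node $i$. Consider pairs $(s, b)$, where $0 \leq s \leq q_i - 1$ and $b$ assigns to each parent $j$ an integer $0 \leq b_j \leq q_j - 1$. Call such a pair *admissible* if some $t \in T_i$ is nonzero at $a$, but is zero at every $x$ whose first change is either

$$(j, r) \text{ with } j \in \mathrm{pa}(i) \text{ and } r \leq b_j, \qquad \text{or} \qquad (i, r) \text{ with } r > s. \tag{3}$$

Lowering any $b_j$ or raising $s$ preserves admissibility. No pair with $s = 0$ is admissible, because (2) with $S = \{i\}$ prevents $t$ from being nonzero at $a$ and zero at all configurations that differ from $a$ only at $i$. Let $N_i$ be the number of admissible pairs. The proof of the lemma has three steps.

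1\) *The average of $N_i$ over all frames is $\dim T_i$.*

Only node $i$ and its parents matter here, so restrict frames and configurations to these nodes. Suppose the values of each of these nodes have been linearly ordered. Order configurations lexicographically, with smaller node indices more significant. Call a configuration *leading* if some member of $T_i$ is nonzero there and zero at all earlier configurations. By row reduction, exactly $\dim T_i$ configurations are leading.

A frame and a pair $(s, b)$ determine such orders. For a parent $j$, insert $a_j$ in its list after the first $b_j$ entries. For $i$, reverse its list and insert $a_i$ after the first $q_i - 1 - s$ entries. The configurations earlier than $a$ are then precisely those described by (3), so $(s, b)$ is admissible exactly when $a$ is leading.

This construction is a bijection between the choices of a frame and a pair, and the choices of orders and a configuration $a$. There are $\prod_j q_j!$ choices of orders, with the product taken over $i$ and its parents. The sum of $N_i$ over frames is therefore $\dim T_i \cdot \prod_j q_j!$. The number of frames is also $\prod_j q_j!$, which gives the claim.

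2\) *For each frame, the levels can be ordered so that, whenever $(s, b)$ is admissible for $i$, the levels $(j, 1), \ldots, (j, b_j)$ precede $(i, s)$ for every parent $j$.*

For $j \in \mathrm{pa}(i)$, draw a *link* from the level $(j, r)$ to the level $(i, s)$ if the pair $(s, b)$ with $b_j = r$ and all other entries of $b$ zero is admissible for $i$. It suffices to show that the links form no directed cycle, since any ordering in which all links point forward then has the required property.

Suppose there is a cycle, and take a shortest one. It cannot contain two levels $(j, r)$ and $(j, r')$ with $r < r'$. If it did, we could take the part that runs from $(j, r')$ to $(j, r)$ and start its first link at $(j, r)$ instead, obtaining a shorter cycle. The cycle therefore has the form

$$(i_1, r_1) \to (i_2, r_2) \to \cdots \to (i_\ell, r_\ell) \to (i_1, r_1)$$

with distinct nodes $i_h$. Let $S$ be the set of these nodes, and let $t_{i_h} \in T_{i_h}$ witness the link into $(i_h, r_h)$.

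Any $x \neq a$ that agrees with $a$ outside $S$ has a first change $(i_h, r)$ for some $h$ and $r$. If $r > r_h$, then $t_{i_h}(x) = 0$. If $r \leq r_h$, then $t_{i_{h+1}}(x) = 0$, where $i_{\ell+1} = i_1$. With the variables outside $S$ fixed as in $a$, the sum in (2) thus reduces to the single term $\prod_{i \in S} t_i(a)$. This is not zero, a contradiction.

3\) *For each frame, there is a random ordering $\pi$ of the nodes with $N_i \leq E[\delta_i(\pi)]$ for every $i$.*

Order the levels so that all links point forward, and let $n_j(i, s)$ be the number of levels of node $j$ that precede $(i, s)$. If $(s, b)$ is admissible, then $s \geq 1$ and $b_j \leq n_j(i, s)$ for each parent $j$. Hence

$$N_i \;\leq\; \sum_{s=1}^{q_i - 1} \ \prod_{j \in \mathrm{pa}(i)} \big(1 + n_j(i, s)\big). \tag{4}$$

Now choose one level of each node, uniformly and independently, and let $\pi$ order the nodes as their chosen levels are ordered. Given that $(i, s)$ is chosen, the parents $j$ precede $i$ independently, with probabilities $n_j(i, s)/(q_j - 1)$. Parent $j$ contributes to $\delta_i(\pi)$ a factor of $q_j$ if it precedes $i$, and of 1 if not, so its expected factor is $1 + n_j(i, s)$. Each $s$ has probability $1/(q_i - 1)$. The right side of (4) is therefore exactly $E[\delta_i(\pi)]$.

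Choosing the frame uniformly at random and combining steps (1) and (3) proves the lemma.

Summing over $i$ shows that $\sum_i \dim T_i \leq \delta(G)$ for every simple system. Conversely, all models on an optimal $G_\pi$ are simple, and when their tables are positive, the tables can be recovered from the joint distribution. This proves both statements about dimension in Theorem 1.

For the remaining statement, note that adding the constant functions to each $F_i$ keeps a system simple, since choosing a constant amounts to an intervention. We may therefore assume that they are present. Families with $\sum_i \dim T_i < \delta(G)$ can be ignored, as their union has smaller dimension. If instead $\sum_i \dim T_i = \delta(G)$, every ordering that has positive probability in the construction above must be optimal. This holds however the nodes were numbered.

Suppose that, in such a system, some $\phi \in F_i$ uses the arrow from $j$ to $i$. Then $\phi(y) \neq \phi(y')$ for two parent configurations that differ only at $j$. Number the nodes so that $j$ is last. Take a frame with $a_{\mathrm{pa}(i)} = y$ and $a_i = \phi(y)$, and with $y'_j$ first in the list for $j$. Let $\phi'$ be the constant function with value $\phi(y')$.

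Then $e_\phi - e_{\phi'}$ equals 1 at $a$, and equals 0 at the only configuration whose first change is $(j, 1)$. So there is a link from $(j, 1)$ to $(i, q_i - 1)$. With positive probability, this frame and these two levels are chosen, and $j$ then precedes $i$. The arrow therefore belongs to an optimal subgraph, which completes the proof of Theorem 1.

The loss of parameters can be large. Suppose every node has $\ell \geq 1$ parents and $q$ values, and let $\alpha$ be the size of the largest set of nodes containing no directed cycle. In any ordering, the nodes that follow all their parents form such a set, and some ordering places $\alpha$ nodes in this way. Every other node keeps at most a fraction $1/q$ of its table entries. As $q$ grows, the fraction of all table entries that can be varied thus tends to $\alpha/n$. Refining a discretization does not make up the loss.[3]

Theorem 1 also settles when $d$-separation tells the whole story. Every distribution in $\mathcal S(G)$ obeys $d$-separation, by the result of Forré and Mooij. The converse holds only when the cycles are inessential. Below, a *component* is a strongly connected component of $G$.

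**Theorem 2.** *For every graph $G$ and all $q_1, \ldots, q_n$, the following are equivalent:*

*(a) Every strictly positive distribution that obeys $d$-separation in $G$ belongs to $\mathcal S(G)$.*

*(b) Some acyclic subgraph of $G$ has the same $d$-separations as $G$.*

*(c) For each component $S$, any outside node with an arrow into $S$ has arrows to all of $S$. Moreover, $S$ can be ordered so that, whenever two of its nodes are adjacent or have a common child in $S$, there is an arrow from the earlier to the later.*

That (b) implies (a) follows from the result for acyclic networks recalled at the start.

To see that (a) implies (c), let $H$ be the subgraph induced on a component $S$, either alone or together with one outside node $j$ that has an arrow into $S$. Let $\mathcal E$ be the set of positive distributions for the variables of $H$ that factorize over the complete sets of the moral graph of $H$. These distributions have the independences given by separation in that graph, and they form a log-linear model with

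$$\dim \mathcal E = \sum_K \prod_{i \in K} (q_i - 1), \tag{5}$$

where $K$ runs over the nonempty complete sets (Lauritzen, 1996).

Extend a member of $\mathcal E$ to all of $G$ by making the other variables uniform and independent. The result obeys $d$-separation in $G$. Indeed, if the set consisting of $A \cup B \cup C$ and their ancestors misses $S$, the variables concerned are mutually independent. Otherwise this set contains all the nodes of $H$, and its moral graph contains that of $H$. By (a), the extended distribution is generated by a simple model on $G$.

Let $M$ be the set of ancestors of $S$ that lie outside $S$. Their equations involve no other nodes, so $X_M$ is a function of $U_M$ and is independent of $U_S$. The conditional distribution of $X_S$ given $X_M = x_M$ is therefore obtained by solving the equations of $S$ with $x_M$ held fixed. By construction, it depends on $x_M$ at most through $x_j$. Fix the other values in $x_M$, and, if $j$ is present, generate $X_j$ directly from its marginal distribution. This gives a simple model on $H$ that generates our member of $\mathcal E$. Thus $\mathcal E \subseteq \mathcal S(H)$, and Theorem 1 gives $\dim \mathcal E \leq \delta(H)$.

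Take an optimal ordering of $H$, and expand each factor $q$ contributed by a parent as $1 + (q - 1)$. This expresses $\delta(H)$ as the sum in (5), restricted to those $K$ whose last node receives arrows from all the others. Such sets are complete in the moral graph, and all terms are positive. The inequality therefore forces every complete set to be of this kind. In particular, every edge of the moral graph of $H$ is an arrow from an earlier to a later node.

When $H$ is induced on $S$, this is the second part of (c). When $j$ is included, it shows that if $j$ points to a node of $S$, then $j$ is adjacent to every parent of that node in $S$. These arrows must point away from $j$, since $j$ lies outside $S$. Following arrows backwards through $S$ gives the first part of (c).

Finally, assume (c). Form an acyclic subgraph $D$ by deleting, within each component, the arrows from later to earlier nodes. Given $A$, $B$, and $C$, let $I$ consist of these nodes and their ancestors in $D$. Let $I'$ be the union of the components that meet $I$. By (c), $I'$ consists of $A \cup B \cup C$ and their ancestors in $G$, and the graphs $G$ and $D$ have the same moral graph on $I'$.

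Now remove the nodes of $I' \setminus I$ from $D$ one at a time, always choosing a node with no remaining children. The neighbours of this node in the current moral graph are its parents, and any two of them remain joined after its removal. Two parents within its component are joined by an arrow, as are one inside and one outside. Two parents outside its component have a common child in $I$. The removal thus deletes no edge between remaining nodes, and any path through the removed node can be shortened to avoid it. Separation of $A$ from $B$ by $C$ is therefore the same on $I'$ as on $I$. This proves (b), and so Theorem 2.

One might hope to recover the lost parameters by returning to Pearl and Dechter's original condition, and to dismiss counterexamples like Neal's as finely tuned exceptions. Parameters can indeed be recovered, but the counterexamples need not be exceptional.

**Theorem 3.** *Let $G_m$ be the graph of binary variables in Figure 1. Then $\dim \mathcal U(G_m) / \dim \mathcal S(G_m)$ tends to infinity with $m$. For $m \geq 13$, almost every distribution in $\mathcal U(G_m)$ violates $d$-separation.*

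$$V'_i \;\rightleftarrows\; V_i \;\longrightarrow\; Y_i \;\longrightarrow\; Z_i \;\rightleftarrows\; Z'_i \qquad (i = 1, \ldots, m), \qquad\qquad Y_i \;\rightleftarrows\; Y_j \quad (i \neq j)$$

$$\begin{aligned} V_i &= V'_i, & V'_i &= V_i, \\ Y_i &= V_i + \psi_i(Y_{-i}), \\ Z_i &= (Y_i + W_i)(Z'_i + 1), \qquad & Z'_i &= Z_i. \end{aligned}$$

*Figure 1: The graph $G_m$, and a family of models on it. Arithmetic is modulo 2, and $Y_{-i}$ denotes all the $Y_j$ with $j \neq i$. The disturbance of $Y_i$ is a random binary function $\psi_i$, and that of $Z_i$ is a random bit $W_i$.*

The equations for $Z_i$ and $Z'_i$ are Neal's device for imposing a constraint from downstream. They have no solution unless $Y_i = W_i$, in which case $Z_i = Z'_i = 0$. The whole system therefore has the unique solution

$$Y_i = W_i, \qquad V_i = V'_i = W_i + \psi_i(W_{-i}), \qquad Z_i = Z'_i = 0.$$

The probabilities $P(W_i = 1)$ and $P(\psi_i(y_{-i}) = 1)$ can be chosen freely in $(0, 1)$. They are recovered from the distribution as $P(Y_i = 1)$ and $P(V_i \neq Y_i \mid Y = y)$. Hence

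$$\dim \mathcal U(G_m) \;\geq\; m\,2^{m-1} + m. \tag{6}$$

In any ordering, the $h$th of the $Y$ nodes has at most $h$ earlier parents. The tables of the other $4m$ nodes have at most $10m$ free entries in all. So $\delta(G_m) \leq 2^{m+1} + 10m$, and the first claim follows from Theorem 1.

For the second claim, note that $V_i$ and $V_j$ are $d$-separated by the empty set whenever $i \neq j$. It is enough to show that the members of $\mathcal U(G_m)$ in which the $V_i$ are pairwise independent form a set of smaller dimension. Consider any uniquely solvable system $F$ on $G_m$. The family $Q(F)$ is a polynomial image of a convex set, so its Zariski closure is irreducible. Pairwise independence is a polynomial condition. It therefore holds either on a subset of $Q(F)$ of smaller dimension, or on all of $Q(F)$. Only the second case needs attention, and I will show that it implies

$$\dim Q(F) \;\leq\; 6 \cdot 2^m + 12m, \tag{7}$$

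which is less than the bound in (6) when $m \geq 13$.

Let $R_i$ be the set of nodes $w$ such that changing the response function $\phi_w$ alone can change the solution for $V_i$. These sets are disjoint. To see this, suppose $w \in R_i \cap R_j$, and move $p_w$ along a line segment while the other distributions are fixed. Both $P(V_i = 1)$ and $P(V_j = 1)$ vary affinely. Each slope is a nonzero polynomial in the endpoints of the segment and the other distributions, so for some choice both slopes are nonzero. The product of the two probabilities is then quadratic along the segment, while $P(V_i = V_j = 1)$ is affine. This contradicts independence.

Now make every $p_w$ uniform, and let $\Omega$ be the support of the resulting distribution. All members of $Q(F)$ vanish outside $\Omega$. By (1), $\dim Q(F)$ is at most the sum over nodes $w$ of the dimension of $T_w$ restricted to $\Omega$. The nodes other than the $Y_i$ contribute at most $10m$.

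Let $\phi$ be the response function of $Y_i$, and let $k$ be its table. Any $t \in T_{Y_i}$ can be written as $t = E[h(\phi)\, e_\phi]$ for some real function $h$. The event that the solution is $x$ is an intersection of independent events, one for each response function. So for $x \in \Omega$, the conditional expectation of $h(\phi)$ given this event is $t(x)/k(x)$. This ratio depends only on the values of $V_i$ and $Y = (Y_1, \ldots, Y_m)$. For $c \in \{0, 1\}$, put

$$H_i = h(\phi)\, \mathbf 1[V_i = c], \qquad g_{t,c}(y) = E[H_i \mid Y = y] = P(V_i = c \mid Y = y)\, \frac{t(c, y)}{k(c, y)},$$

where the last expression is read as zero if its first factor is zero. The pair $(g_{t,0}, g_{t,1})$ is linear in $t$, and it determines $t$ on $\Omega$. Let $L_i$ be the span of the centred random variables $g_{t,c}(Y) - E[g_{t,c}(Y)]$, over all $t$ and $c$. The restriction of $T_{Y_i}$ to $\Omega$ then has dimension at most $2(\dim L_i + 1)$.

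The joint probability of a configuration $x$ and response functions $\phi_w$ is $\prod_w p_w(\phi_w)\, e_{\phi_w}(x)$. With $y$ fixed, this splits into $m$ factors, of which the $i$th concerns only the five nodes with index $i$. Thus $H_i$ and $H_j$ are conditionally independent given $Y$, and their covariance equals that of $E[H_i \mid Y]$ and $E[H_j \mid Y]$. Furthermore, $H_i$ depends only on the response functions of the nodes in $R_i \cup \{Y_i\}$. Unless $Y_i \in R_j$ or $Y_j \in R_i$, the variables $H_i$ and $H_j$ are therefore independent, and $L_i$ is orthogonal to $L_j$.

Join distinct indices $i$ and $j$ when $Y_i \in R_j$ or $Y_j \in R_i$. Since each $Y_i$ lies in at most one $R_j$, no set of indices spans more edges than it has members. Every subgraph thus has a vertex of degree at most two, and the indices can be properly coloured with three colours. The spaces $L_i$ of one colour are mutually orthogonal spaces of centred functions of $Y$, so their dimensions sum to at most $2^m - 1$. It follows that $\dim Q(F) \leq 6(2^m - 1) + 2m + 10m$. This proves (7), and with it Theorem 3.

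The dynamical condition discussed by Neal lies between the two cases, since it restores $d$-separation while still allowing extra parameters. To see this, delete the $Z_i$ and $Z'_i$ from Figure 1, add an arrow from each $Y_i$ to $V_i$, and change the equation for $V_i$ to $V_i = V'_i + Y_i + W_i$. The solution for the remaining variables is as before, so these models form a family of dimension $m2^{m-1} + m$. For the new graph, $\delta \leq 2^{m+1} + 6m$.

From any state, updating $V'_i, Y_i, V_i, V'_i, Y_i$ in that order sets $Y_i = W_i$ and $V_i = V'_i = W_i + \psi_i(Y_{-i})$. Doing this for $i = 1, \ldots, m$ sets $Y = W$, and a second pass reaches the solution. These models are not simple, as holding $Y_i$ at a value other than $W_i$ leaves no solution. Theorem 1 does apply if the dynamical condition is required after every intervention too.

The closest mathematical relative of Theorem 1 that I know of concerns matrices. Extending a theorem of Gerstenhaber (1958), Li, Qiao, Wigderson, Wigderson, and Zhang (2022, Theorem 1.9) showed that the largest dimension of a linear space of nilpotent matrices supported on a directed graph equals the largest number of arrows in an acyclic subgraph. The lemma above is an analogue for tables with any number of parents. Its use of lexicographically leading entries follows Meshulam (1985), while the averaging over frames and levels is what handles the interactions among parents. Theorem 2 parallels a result of Evans (2023), that a discrete acyclic model with hidden variables is described by equality constraints alone only if it is equivalent to an acyclic model without them.

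The results here assume that all variables are observed and that their ranges are fixed. They do not give the dimension of $\mathcal U(G)$ for a general graph, nor a list of the constraints that hold beyond $d$-separation. On the other hand, the lemma makes no use of response functions. Condition (2) holds for any sets of tables that can be chosen independently of each other while their product remains a probability distribution under every intervention. The bound $\delta(G)$ therefore applies to any formalism for discrete feedback in which the mechanisms can be varied separately in this way.

---

1. Requiring this only for almost all values of the disturbances gives the same distributions. There are finitely many possible functions $f_i(\cdot, U_i)$, and those of probability zero can be discarded.

2. I use the following standard facts about semialgebraic sets (Bochnak, Coste, and Roy, 1998, Section 2.8). The dimension of a finite union is the largest dimension of its parts. A polynomial map cannot increase dimension, and preserves it if injective. A set has the same dimension as its Zariski closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension.

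3. The same count shows that computing $\dim \mathcal S(G)$ is NP-hard. Given any directed graph on $n$ nodes, add $r$ new parentless nodes so that each original node has exactly $\ell \geq 1$ parents, and give every variable $q = n + 1$ values. Then $\delta/(q - 1) - r$ lies in $[\alpha q^\ell, (\alpha + 1) q^\ell)$, where $\alpha$ refers to the original graph. This determines the size $n - \alpha$ of a smallest feedback vertex set, which is NP-hard to find (Karp, 1972).
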